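# A short proof of the exact asymptotics for phase retrieval and compressed sensing with random generative priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compressed sensing and real phase retrieval when the signal is produced by a deep network with Gaussian weights. We give a short proof of the replica formula for the free energy and the minimum mean-squared error, at any depth. With noisy measurements, only moment conditions are imposed on the activations and the latent distribution. The proof uses no interpolation and no concentration estimate for the network. We then treat noiseless measurements and derive the weak and perfect recovery thresholds.

## 1 Introduction

Generative networks are now a standard alternative to sparsity in inverse problems. When their weights are random, statistical physics predicts exactly how well the signal can be recovered. Aubin, Loureiro, Baker, Krzakala and Zdeborová [1] worked out this prediction for compressed sensing and phase retrieval. Their central statement, eqs. (6), (7) and (10) there, reduces the free energy and the minimum mean-squared error (MMSE) to a low-dimensional variational problem. This is the theorem we prove.

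Let $h^{(0)}=z\in\mathbb R^{k_0}$ have i.i.d. entries with law $P_z$. Draw the units of the later layers independently as

$$h^{(l)}_j\sim P^{(l)}_{\rm out}\big(\cdot\mid (W^{(l)}h^{(l-1)})_j\big),\qquad 1\le j\le k_l,\quad 1\le l\le L .$$

A deterministic activation $\sigma_l$ is a special case. The signal is $x=h^{(L)}\in\mathbb R^d$, and we observe

$$y=\varphi(Ax)+\sqrt\Delta\,\zeta\in\mathbb R^n ,$$

with $\varphi(u)=u$ for compressed sensing and $\varphi(u)=|u|$ for phase retrieval. The noise $\zeta$ is standard Gaussian. The known matrices $W^{(l)}$ and $A$ have independent centred Gaussian entries of variance $1/k_{l-1}$ and $1/d$. As $d\to\infty$, we let $n/d\to\alpha>0$ and $k_l/d\to\gamma_l>0$, and we put $\beta_l=\gamma_l/\gamma_{l-1}$.

**Previous results on the replica formula:** The multi-layer formula was predicted in [2, 3]. It was proved for separable priors in [4, 5, 6], and for two layers in [7] by adaptive interpolation.

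The closest work is that of Chen and Xia [8], which contains the only proof at arbitrary depth that we know. Their theorem gives the noisy free energy for bounded latent variables and bounded activations, with $2^l$ bounded derivatives in layer $l$. They differentiate a three-parameter interpolating model and obtain a Hamilton–Jacobi equation in two space variables on a moving domain. They also need a separate concentration theorem for the deep network, which accounts for the high order of smoothness.

Several of our ingredients are borrowed:

- The induction on layers is that of [2, 7, 8].
- Adding one measurement at a time is the method of Reeves and Pfister [4]. Reeves [3] proposed treating networks through information densities and Legendre transforms.
- The Hamilton–Jacobi viewpoint is Mourrat's [9]; see [10] for perceptron models. Our uniqueness step is the one-dimensional case of the classical Douglis–Kruzhkov argument [11].
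- We use the two-replica argument for random projections [12], Duncan's identity [13] and the notion of information stability [14].

**Summary of results:**

(a) We prove the formula for the free energy and the MMSE (Theorem 1). The step we believe to be new replaces the concentration theorem. We condition the prior on an event on which the free energy concentrates by definition. The limit then solves an equation in one space variable, whose solution does not depend on the event. Sections 2.2 and 2.3 contain the whole proof of the free energy formula, and cover the model of [8].

(b) For $\Delta=0$, we prove the formula and locate the perfect recovery threshold under a regularity condition met by all the examples of [1] (Theorem 2). Some condition is necessary: we give a latent law for which the noiseless formula is false.

(c) We express the weak recovery threshold variationally and evaluate it for linear networks.

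The algorithmic thresholds of [1] are numerical evaluations of a state evolution, and are not treated here.

## 2 Information theoretical analysis

### 2.1 Performance of the Bayes-optimal estimator

Let $\rho_0$ be the second moment of $P_z$, and $\rho_l$ that of a unit of layer $l$ with input $\mathcal N(0,\rho_{l-1})$. We assume $0<\rho_l<\infty$. We also assume that units have finite second moment under every centred Gaussian input, and that $|x|^2/d$ is uniformly integrable. These last two conditions hold for all measurable activations of at most linear growth.

Let $\mathcal Z(y)$ be the density of $y$ given the matrices, and let

$$\mathrm{mmse}_d=\inf_{\hat x}\frac1d\,\mathbb E|x-\hat x|^2 .$$

For phase retrieval the loss is $\min_\pm|x\pm\hat x|^2$, since the sign of a symmetric signal cannot be recovered. For non-negative signals, such as ReLU outputs, the two definitions agree: take the absolute values of the entries of $\hat x$.

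We write $I$ for mutual information and $H$ for discrete or differential entropy. Constants $c,C>0$ do not depend on $d$. With $\xi,\eta,\zeta$ independent standard normals, set

$$u=\sqrt{\rho-v}\,\xi+\sqrt v\,\eta,\qquad 0\le v\le\rho. \tag{1}$$

The scalar potentials are

$$\begin{aligned}J_l(t,v)&=I(h;\sqrt t\,h+\zeta\mid\xi),&&\text{with } h\sim P^{(l)}_{\rm out}(\cdot|u),\ \rho=\rho_{l-1},\\ \mathcal H(v)&=H(\varphi(u)+\sqrt\Delta\,\zeta\mid\xi),&&\text{with }\rho=\rho_L .\end{aligned}$$

Starting from $\psi_0(t)=I(z_1;\sqrt t\,z_1+\zeta)$, define

$$R_l(v)=\sup_{t\ge0}\Big\{\psi_l(t)-\frac{tv}2\Big\},\qquad \psi_l(t)=\min_{0\le v\le\rho_{l-1}}\Big\{J_l(t,v)+\frac{R_{l-1}(v)}{\beta_l}\Big\}, \tag{2}$$

and finally $U(v)=\alpha\mathcal H(v)+R_L(v)$.

**Theorem 1.** *Let $\Delta>0$. Then*

$$-\frac1d\log\mathcal Z(y)\longrightarrow\Phi=\min_{0\le v\le\rho_L}U(v)\quad\text{in }L^1 .$$

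*The minimiser $v^\star$ is unique for all but countably many $\alpha$. Whenever it is unique, $\mathrm{mmse}_d\to v^\star$.*

To recognise the formula of [1], put

$$\Psi_y(q)=-\mathcal H(\rho_L-q),\quad \Psi^{(l)}_{\rm out}(\hat q,q)=\tfrac12\rho_l\hat q-J_l(\hat q,\rho_{l-1}-q),\quad \Psi_z(\hat q)=\tfrac12\rho_0\hat q-\psi_0(\hat q).$$

Unrolling (2) gives $v^\star=\rho_L-q_L^\star$ and

$$\Phi=\min_{q_L}\sup_{\hat q_L}\cdots\min_{q_0}\sup_{\hat q_0}\Big\{\frac12\sum_{l=0}^L\gamma_lq_l\hat q_l-\alpha\Psi_y(q_L)-\sum_{l=1}^L\gamma_l\Psi^{(l)}_{\rm out}(\hat q_l,q_{l-1})-\gamma_0\Psi_z(\hat q_0)\Big\}.$$

This is their extremisation, with the sign of their eq. (7) and each layer weighted by its relative width.

For $\Delta=0$, let $\mathcal Z$ be the density of the absolutely continuous part of the law of $y$, and consider $U$ on $(0,\rho_L]$. Call the network *regular* if:

- $P_z$ is a mixture of a discrete law and an absolutely continuous law, the latter with weight $p_0\in[0,1]$;
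- the activations are deterministic and, between the points of a locally finite set, each $\sigma_l$ is either constant or $C^1$ with non-vanishing derivative.

Put $p_l=\mathbb P(\sigma_l'(u)\ne0)$ for $u\sim\mathcal N(0,\rho_{l-1})$.

**Theorem 2.** *Let $\Delta=0$, let the network be regular, and set*

$$\alpha_{\rm IT}=\min_{0\le l\le L}\gamma_lp_l .$$

*For $\alpha<\alpha_{\rm IT}$, Theorem 1 holds with convergence in probability, and $\liminf\mathrm{mmse}_d>0$. For $\alpha>\alpha_{\rm IT}$, we have $U(v)\to-\infty$ as $v\to0$, and $x$ can be recovered exactly (up to sign in phase retrieval) with probability tending to one.*

We use convergence in probability because a ReLU network outputs $x=0$ with positive probability, so that $y$ has an atom. For Gaussian latent variables, $\alpha_{\rm IT}$ equals $\min_l\gamma_l$ with linear activations and $\min(\gamma_0,\gamma_1/2,\dots,\gamma_L/2)$ with ReLU. These are eqs. (20) and (21) of [1].

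### 2.2 Single-layer estimation with a generic prior

In this section a *prior* is any sequence of random pairs $(x,S)$, where $x\in\mathbb R^d$ and $S$ is known to the statistician. An observation $O$, drawn from a density $p(\cdot|x)$, has information density

$$\iota(O)=\log\frac{p(O|x)}{p(O|S)} .$$

Let $w_t=tx+N_t$, where $N$ is an independent Brownian motion. The prior is *stable*, with parameters $\rho>0$ and $\psi$, if

$$|x|^2/d\to\rho\quad\text{and}\quad\iota(w_t)/d\to\psi(t)\quad\text{in probability, for every }t\ge0 .$$

It is *thin* if $|x|^2/d\to\rho$ uniformly. We need three elementary facts.

**(F1) Conditioning.** Let $B$ be an event decided before $O$ is drawn. Bayes' rule gives

$$\frac{p(O|S,B)}{p(O|S)}=\frac{\mathbb P(B|O,S)}{\mathbb P(B|S)} .$$

Every $\sigma$-field $\mathcal G$ satisfies $\mathbb E[1/\mathbb P(B|\mathcal G)\mid B]\le1/\mathbb P(B)$. By Jensen's inequality, conditioning the prior on $B$ therefore changes $\iota(O)$ by at most $2\log(1/\mathbb P(B))$ in $L^1(\mathbb P(\cdot|B))$.

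**(F2) Extra observations.** If $\mathbb Ee^{-X}\le1$, then $\mathbb E|X|\le\mathbb EX+2$. This applies to $X=\iota(O,O')-\iota(O)$, whose mean is $I(x;O'|O,S)$.

**(F3) The Gaussian side channel.** Let the prior be thin. Let $m_t$ and $\Sigma_t$ be the mean and covariance of $x$ given $(S,O,w_t)$, and put $e(t)=\mathbb E\operatorname{tr}\Sigma_t/d$. Since $w_t$ is sufficient for its past, $m_t$ is a martingale and $e$ is non-increasing. Itô's formula gives Duncan's identity

$$\iota(O,w_t)=\iota(O)+\frac12\int_0^t|x-m_s|^2ds+\int_0^t(x-m_s)\cdot dN_s . \tag{3}$$

Suppose that $\int_0^te$ converges for every $t$ as $d\to\infty$. Call $t>0$ *good* if the concave limit has a derivative $v$ there. At a good time,

$$e(t)\to v,\qquad \lim_{\delta\downarrow0}\limsup_{d\to\infty}\,[e(t)-e(t+\delta)]=0,\qquad \mathbb E\|\Sigma_t\|_F^2=o(d^2). \tag{4}$$

The first two claims follow from the monotonicity of $e$. For the third, the best linear update of $m_t$ from $w_{t+\delta}-w_t$ has error covariance $\Sigma_t(1+\delta\Sigma_t)^{-1}$. Since $\|\Sigma_t\|_{\rm op}\le2\rho d$,

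$$e(t)-e(t+\delta)\ge\frac{\delta\,\mathbb E\|\Sigma_t\|_F^2}{d\,(1+2\rho\delta d)} .$$

Now let $a_\mu\sim\mathcal N(0,\mathrm{Id}/d)$ be independent rows, and draw $y_\mu$ from a density $P(\cdot|a_\mu\cdot x)$ with respect to some reference measure. Write $\iota_{n,t}$ for the information density of $((a_\mu,y_\mu)_{\mu\le n},w_t)$. Write $\mathcal F_{n,t}$ for the $\sigma$-field generated by these data and $S$.

**Proposition 3.** *Let the prior be stable, and suppose that $I(u;y)<\infty$ for $u\sim\mathcal N(0,2\rho)$. Put $R(v)=\sup_{t\ge0}\{\psi(t)-tv/2\}$ and $J(v)=I(u;y|\xi)$, with $u$ as in (1). Then $J$ is continuous, concave and non-decreasing. If $n/d\to\alpha$, then for every $t\ge0$,*

$$\frac{\iota_{n,t}}d\longrightarrow g(\alpha,t)=\min_{0\le v\le\rho}\Big\{\alpha J(v)+R(v)+\frac{tv}2\Big\}$$

*in probability. For a thin prior the convergence holds in $L^1$.*

**Proof.** *Step 1: reduction to a smooth channel.* By (F1), we may condition on an event of probability $1-o(1)$ and assume that the prior is thin. The law of $a_\mu\cdot x$ is then at most twice $\mathcal N(0,2\rho)$.

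Call a channel *smooth* if it has finitely many outputs, and each $P(y|\cdot)$ is bounded away from zero and has bounded derivatives of all orders. For $u\sim\mathcal N(0,2\rho)$ and $\varepsilon>0$, we can couple $y$ to the output $y'$ of a smooth channel so that

$$I(u;y|y')+I(u;y'|y)\le\varepsilon .$$

Indeed, take a finite quantisation $\bar y$ of $y$ with $I(u;\bar y)$ close to $I(u;y)$. Approximate its kernel in $L^1$ by a smooth one, and couple optimally. The sum above is at most $I(u;y)-I(u;\bar y)+H(\bar y|y')+2H(y'|\bar y)$, which is small by Fano's inequality.

Let $Q(y|y')$ be the conditional law in this coupling. A mutual information is at most the mean divergence from any reference kernel. Using the kernel $\prod_\mu Q(y_\mu|y'_\mu)$, the vectors of outputs satisfy

$$I(x;y\mid y',A,w_t,S)\le2n\varepsilon ,$$

and likewise with $y$ and $y'$ exchanged. By (F2), the two information densities differ by at most $4n\varepsilon+4$ in $L^1$. By the chain rule, the two functions $J$ differ by at most $\varepsilon$. So we may assume that the channel is smooth.

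Gaussian integration by parts then shows that $J\in C^1[0,\rho]$. Write $u$ as a sum of i.i.d. Gaussians $\eta_1,\dots,\eta_M$. Then

$$J\big(\rho-\tfrac{j\rho}M\big)-J\big(\rho-\tfrac{(j+1)\rho}M\big)=I(\eta_M;y,\eta_1,\dots,\eta_j),\qquad 0\le j<M .$$

The right side is non-negative and non-decreasing in $j$. Hence $J$ is non-decreasing and concave.

*Step 2: concentration by conditioning.* Explicitly,

$$\iota_{n,t}=-\log\int\mathbb P(dx'|S)\;e^{(x'-x)\cdot N_t-t|x'-x|^2/2}\prod_{\mu\le n}\frac{P(y_\mu|a_\mu\cdot x')}{P(y_\mu|a_\mu\cdot x)} .$$

Adding or replacing a pair $(a_\mu,y_\mu)$ changes this by at most $C$. Its gradient in $N_t$ has norm at most $C\sqrt d$. Given $(x,S)$, the pairs and $N_t$ are independent, so the Efron–Stein and Gaussian Poincaré inequalities give

$$\operatorname{Var}(\iota_{n,t}\mid x,S)\le C(n+td). \tag{5}$$

It remains to study the random function $G_d(n/d,t)=\mathbb E[\iota_{n,t}|x,S]/d$, extended linearly between the points $n/d$. It vanishes at the origin. By the bound on adding a pair and by (3), it is $C$-Lipschitz on $[0,\infty)^2$. Such functions form a compact metric space under local uniform convergence.

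Take any subsequence along which the law of $G_d$ converges, and any $f$ in the support of the limit. By (5), it suffices to prove that $f=g$. Stability and (5) already give $f(0,\cdot)=\psi$.

If $\varepsilon_d\to0$ slowly enough, the event

$$B_d=\{\operatorname{dist}(G_d,f)<\varepsilon_d\}$$

has probability at least $1/d$ for large $d$ in the subsequence. It depends only on $(x,S)$. *From now on, we condition the prior on $B_d$.* The new prior is thin, and by (F1) and (5) its information density satisfies

$$\iota_{\lfloor\alpha d\rfloor,t}/d\to f(\alpha,t)\quad\text{in }L^1,\quad\text{for all }\alpha,t\ge0. \tag{6}$$

By (3), $f$ is concave in $t$ and $0\le2\partial_tf\le\rho$.

*Step 3: one more measurement.* Fix $\alpha$ and $t>0$ such that $v=2\partial_tf(\alpha,t)$ exists. Put $n=\lfloor\alpha d\rfloor$ and $q=\rho-v$. The time $t$ is good, so (4) holds.

The stochastic integral in (3) is $O(\sqrt d)$ in $L^2$. Hence (6) gives, for each $\delta>0$,

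$$\frac1{\delta d}\int_t^{t+\delta}|x-m_s|^2ds\to\frac2\delta\,[f(\alpha,t+\delta)-f(\alpha,t)]\quad\text{in }L^1 .$$

On this interval, $\mathbb E|m_s-m_t|^2/d\le e(t)-e(t+\delta)$. Letting $\delta\to0$ and using (4), we find that $|x-m_t|^2/d\to v$ in $L^1$. Conditioning on $\mathcal F_{n,t}$ gives $\operatorname{tr}\Sigma_t/d\to v$, and hence $|m_t|^2/d\to q$.

Let $x'$ be an independent draw from the posterior. The variables $(x-m_t)\cdot m_t$ and $(x-m_t)\cdot(x'-m_t)$ have conditional second moments $m_t^{\mathsf T}\Sigma_tm_t$ and $\|\Sigma_t\|_F^2$. Both variables are therefore $o(d)$ in $L^2$. This determines the limit of the Gram matrix of $(m_t,x,x')/\sqrt d$. For the fresh row $a=a_{n+1}$, it follows that

$$(a\cdot m_t,\ a\cdot x,\ a\cdot x')\ \Rightarrow\ (\sqrt q\,\xi,\ \sqrt q\,\xi+\sqrt v\,\eta,\ \sqrt q\,\xi+\sqrt v\,\eta'),$$

where $\eta'$ is an independent copy of $\eta$.

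Put $\bar P(y|\omega)=\mathbb EP(y|\omega+\sqrt v\,\eta)$. For each output $y$,

$$\begin{aligned}&\mathbb E\big[\mathbb P(y_{n+1}=y\mid a,\mathcal F_{n,t})-\bar P(y|a\cdot m_t)\big]^2\\ &\qquad=\mathbb E\big[P(y|a\cdot x)-\bar P(y|a\cdot m_t)\big]\big[P(y|a\cdot x')-\bar P(y|a\cdot m_t)\big]\to0 ,\end{aligned}$$

because in the limit the two factors are independent and centred given $\xi$. Entropy is continuous on a finite simplex, so

$$\mathbb E[\iota_{n+1,t}-\iota_{n,t}]=H(y_{n+1}|a,\mathcal F_{n,t})-H(y_{n+1}|a,x)\to H(y|\xi)-H(y|u)=J(v).$$

These increments are bounded. Summing over $n$ and using dominated convergence, we obtain

$$\partial_\alpha f=J(2\partial_tf)\quad\text{a.e.},\qquad f(0,\cdot)=\psi. \tag{7}$$

*Step 4: uniqueness.* The function $g$ is Lipschitz and concave. Where it is differentiable, its gradient is $(J(v),v/2)$ for a minimiser $v$. Also $g(0,\cdot)=\psi$, since $\psi$ is concave with slopes in $[0,\rho/2]$. So $g$ also solves (7).

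Consequently $E=|f-g|$ satisfies $\partial_\alpha E=b\,\partial_tE$ almost everywhere, where

$$b=2\int_0^1J'\big(2\lambda\,\partial_tf+2(1-\lambda)\,\partial_tg\big)\,d\lambda .$$

We have $0\le b\le K$ for some $K>0$. Moreover $b$ is non-decreasing in $t$, because $J$, $f(\alpha,\cdot)$ and $g(\alpha,\cdot)$ are concave. Fix $T>0$. Integrating by parts, for almost every $\alpha<T/K$,

$$\frac{d}{d\alpha}\int_0^{T-K\alpha}E\,dt=\int_0^{T-K\alpha}b\,\partial_tE\,dt-K\,E(\alpha,T-K\alpha)\le0 .$$

Since $E(0,\cdot)=0$ and $T$ is arbitrary, $f=g$. ∎

### 2.3 Multi-layer generative prior

We show by induction that $h^{(l)}$, with $S_l=(W^{(1)},\dots,W^{(l)})$, is stable with parameters $(\rho_l,\psi_l)$. For $l=0$ this is the law of large numbers.

For the inductive step, put $u=W^{(l)}h^{(l-1)}$, $h=h^{(l)}$ and $w=\sqrt t\,h+\zeta$. Then

$$\log\frac{p(w|h)}{p(w|S_l)}=\sum_{j\le k_l}\log\frac{p(w_j|h_j)}{p(w_j|u_j)}+\log\frac{p(w|u)}{p(w|S_l)} .$$

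Given $h^{(l-1)}$, the triples $(u_j,h_j,w_j)$ are i.i.d. The variance of $u_j$ tends to $\rho_{l-1}$, and with probability tending to one its law is at most twice $\mathcal N(0,2\rho_{l-1})$. The weak law of large numbers therefore applies. It shows that $|h|^2/k_l\to\rho_l$, and that the sum divided by $k_l$ tends to the scalar information $I(h;w|u)$.

The last term is the information density of Proposition 3 for the prior $h^{(l-1)}$, the matrix $W^{(l)}$ and the channel $u_j\mapsto w_j$. This channel has finite information because $h_j$ has a finite second moment. Divided by $k_l$, the term tends to

$$\min_v\{I(u;w|\xi)+R_{l-1}(v)/\beta_l\}.$$

Since $I(h;w|u)+I(u;w|\xi)=J_l(t,v)$, the induction is complete.

Now let $\Delta>0$, and apply Proposition 3 to the measurements themselves. Here

$$-\log\mathcal Z(y)=\iota_{n,0}+\tfrac12|\zeta|^2+\tfrac n2\log(2\pi\Delta),\qquad \mathcal H=J+\tfrac12\log(2\pi e\Delta).$$

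Hence $-d^{-1}\log\mathcal Z(y)\to\Phi$ in probability. With $\phi_n$ the standard Gaussian density,

$$\tfrac n2\log(2\pi\Delta)\le-\log\mathcal Z(y)\le-\log\phi_n(y)+\phi_n(y)/\mathcal Z(y).$$

The last ratio has mean one and $|y|^2/d$ is uniformly integrable, so the convergence holds in $L^1$. This proves the free energy formula.

### 2.4 Minimum mean-squared error

The function $\mathcal H$ is concave, and $\mathcal H(\rho_L)-\mathcal H(v)=I(\xi;y)>0$ for $v<\rho_L$. So $\mathcal H$ is strictly increasing. Each minimiser $v$ of $U$ gives a supergradient $\mathcal H(v)$ of the concave function $\alpha\mapsto\Phi$. The minimiser is therefore unique outside a countable set of $\alpha$.

Suppose it is unique. By uniform integrability, conditioning on an event of probability $1-o(1)$ changes the MMSE by $o(1)$, so we take the prior to be thin. Let $e_n(t)$ be the error in (F3) after $n$ measurements. If $n/d\to\alpha'\in(0,\alpha]$, then Proposition 3 and (3) give

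$$\frac12\int_0^te_n\to\Phi(\alpha',t)-\Phi(\alpha',0),\qquad \Phi(\alpha',t)=\inf_v\Big\{\alpha'\mathcal H(v)+R_L(v)+\frac{tv}2\Big\}. \tag{8}$$

At a good time, $e_n(t)$ thus tends to the minimiser $v(\alpha',t)$ in (8). By compactness and lower semicontinuity, $v(\alpha',t)\to v^\star$ as $(\alpha',t)\to(\alpha,0)$. It remains to remove the side channel.

*Lower bound.* Given an estimator $\hat x$, let $b_\pm$ be unit vectors along $m_t\pm\hat x$. Then

$$|x\pm\hat x|^2\ge|x-m_t|^2-((x-m_t)\cdot b_\pm)^2 .$$

For either loss, $\mathrm{mmse}_d\ge e_n(t)-2\,\mathbb E\|\Sigma_t\|_F/d$. Apply (4) along good times $t\downarrow0$ to get $\liminf\mathrm{mmse}_d\ge v^\star$.

*Upper bound.* As in [6], we use the prediction of a fresh measurement. Work along a subsequence attaining $\limsup\mathrm{mmse}_d$. The chain rule gives

$$\sum_{j<n}I(w_t;y_{j+1}\mid a_{j+1},\mathcal F_{j,0})\le I(w_t;x|S)\le\rho_Ltd .$$

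For small $t$, some $j\in[n-\sqrt t\,d,\,n)$ therefore contributes at most $C\sqrt t$. Pass to a subsequence with $j/d\to\alpha'$, and choose a time $s<t$ that is good for $\alpha'$. The same bound holds with $w_s$ in place of $w_t$.

All moments of $y_{j+1}$ are bounded. By Pinsker's inequality and truncation, revealing $w_s$ changes the conditional means of $y_{j+1}$ and $y_{j+1}^2$ by $o_t(1)$ in $L^2$. Here $o_t(1)$ vanishes when $d\to\infty$ and then $t\to0$.

For compressed sensing, the change in the mean of $y_{j+1}$ is $a_{j+1}\cdot(m_s-m_0)$. So $\mathbb E|m_s-m_0|^2/d=o_t(1)$, and we take $\hat x=m_0$.

For phase retrieval, the change in the mean of $y_{j+1}^2$ is $a_{j+1}^{\mathsf T}Ma_{j+1}$, where

$$M=m_sm_s^{\mathsf T}+\Sigma_s-\mathbb E[xx^{\mathsf T}|\mathcal F_{j,0}] .$$

Its mean square is at least $2\,\mathbb E\|M\|_F^2/d^2$. Draw $\hat x$ from the conditional law of $m_s$ given $\mathcal F_{j,0}$. By (4), both $m_sm_s^{\mathsf T}$ and $\hat x\hat x^{\mathsf T}$ are close to $\mathbb E[xx^{\mathsf T}|\mathcal F_{j,0}]$, and so

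$$\mathbb E\min_\pm|m_s\pm\hat x|^4\le\mathbb E\,|m_s-\hat x|^2|m_s+\hat x|^2\le2\,\mathbb E\|m_sm_s^{\mathsf T}-\hat x\hat x^{\mathsf T}\|_F^2=o_t(1)\,d^2 .$$

In both cases $\hat x$ does not use the side channel, and its error is at most $v(\alpha',s)+o_t(1)$. Letting $t\to0$ proves Theorem 1. ∎

## 3 Phase transitions

### 3.1 Weak recovery threshold

Let $\alpha_c$ be the rate below which $\mathrm{mmse}_d\to\rho_L$. We have $R_L(\rho_L)=0$, and the MMSE is monotone in $\alpha$. Comparing $U(v)$ with $U(\rho_L)$ in Theorems 1 and 2 therefore gives

$$\alpha_c=\inf_{0<v<\rho_L}\frac{R_L(v)}{\mathcal H(\rho_L)-\mathcal H(v)} . \tag{9}$$

We evaluate this for $\Delta=0$, linear activations and $P_z=\mathcal N(0,1)$. Write $v=1-q$ and $\ell(q)=-q-\log(1-q)$.

*Numerator.* Given the weights, $h^{(l)}$ is Gaussian. The mean spectral measure $\nu_l$ of its covariance has first moment $1$ and bounded third moment. By Wick's formula, its limiting second moment obeys $\Gamma_l=1+\beta_l\Gamma_{l-1}$, with $\Gamma_0=1$. Thus $\Gamma:=\Gamma_L=\sum_l\gamma_l^{-1}$.

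The error in the Gaussian channel is $\int\lambda(1+t\lambda)^{-1}d\nu_L$. Jensen's inequality for the measure $\lambda\,d\nu_L$ and a Taylor expansion give

$$\frac{\log(1+\Gamma t)}{2\Gamma}\le\psi_L(t)\le\frac t2-\frac{\Gamma t^2}4+Ct^3 .$$

Hence $R_L(1-q)\ge\ell(q)/(2\Gamma)$. Since $\psi_L$ is concave, also $R_L(1-q)\sim q^2/(4\Gamma)$ as $q\to0$.

*Denominator.* For phase retrieval it equals

$$I(\xi;|u|)=-\tfrac12\log(1-q)-\mathbb E\,I_\pm\big(qu^2/(1-q)\big),$$

where $I_\pm(s)$ is the information on a fair sign at signal-to-noise ratio $s$. The corresponding error is

$$2I_\pm'(s)=e^{-s/2}\,\mathbb E\,[1/\cosh(\sqrt s\,\zeta)] .$$

It is at least $e^{-s}$ by Jensen's inequality, and at most the linear error $1/(1+s)$. These bounds give $I(\xi;|u|)\sim q^2/2$ as $q\to0$. Moreover $\mathbb Ee^{-qu^2/(1-q)}=\sqrt{(1-q)/(1+q)}\le e^{-q}$, so for all $q$,

$$2I(\xi;|u|)\le-\log(1-q)-1+e^{-q}\le\ell(q)+q^2/2\le2\ell(q).$$

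The ratio in (9) is therefore at least $1/(2\Gamma)$, and tends to this value as $q\to0$:

$$\alpha_c=\frac12\Big(\sum_{l=0}^L\gamma_l^{-1}\Big)^{-1}.$$

This is eq. (18) of [1], found there by linear stability; for $L=0$ see [15]. For compressed sensing the denominator in (9) is $-\frac12\log(1-q)\sim q/2$. So $\alpha_c=0$ in that case, which corrects the remark following that equation in [1].

### 3.2 Perfect recovery threshold

We now prove Theorem 2. Above the threshold we use a covering argument from analog compression [16, 17]. Below it we adapt Kaufman's energy method for projections [18], to show that quantising $y$ loses almost nothing.

**Above the threshold.** Let $\alpha>\gamma_lp_l$ for some $l$. With probability tending to one, fewer than $n$ entries of $h^{(l)}$ lie outside a fixed countable set. The later layers are Lipschitz on each of countably many pieces. So $x$ lies in a set $\mathcal M$ of Hausdorff dimension at most $n-1$, determined by the weights.

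Fix $x$ and the weights. Consider a ball of radius $\varepsilon$ whose centre $x'$ is at distance at least $c$ from $\pm x$. If $\|A\|\le K$ and the ball contains a point with the same measurements as $x$, then

$$\min_\pm|a_\mu\cdot(x'\pm x)|\le K\varepsilon\quad\text{for every }\mu .$$

This has probability $O(\varepsilon^n)$. Cover the part of $\mathcal M$ at distance at least $c$ from $\pm x$ by such balls, with $\sum_i\varepsilon_i^n$ arbitrarily small. Then let $c\to0$ and $K\to\infty$. Almost surely $\mathcal M$ contains no solution other than $\pm x$, and linear measurements also determine the sign.

To see that the potential agrees, let $\tau_l=\limsup_{t\to\infty}2\psi_l(t)/\log t$. Then $R_l(v)\le(\tau_l/2+o(1))\log(1/v)$ as $v\to0$. We bound $\tau_l$ in two ways.

- A square-integrable variable whose atoms have total mass $1-p$ has Gaussian-channel information at most $(p/2+o(1))\log t$. To see this, reveal which of finitely many large atoms it equals, if any. So $\tau_0\le p_0$, and taking $v=\rho_{l-1}$ in (2) gives $\tau_l\le p_l$.
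- Since $\sigma_l$ is Lipschitz near almost every point, dominated convergence gives $J_l(t,1/t)\le\frac12\mathbb E\log(1+t\operatorname{Var}(h|\xi))=o(\log t)$. Taking $v=1/t$ in (2) gives $\tau_l\le\tau_{l-1}/\beta_l$.

Thus $\tau_L\le\alpha_{\rm IT}<\alpha$. As $\mathcal H(v)\le\frac12\log(2\pi ev)$, we get $U(v)\to-\infty$.

**Below the threshold.** Fix $\alpha<\kappa<\kappa'<\alpha_{\rm IT}$ and put $r=\lceil\kappa'd\rceil$. For two signals write $D=|x-x'|/\sqrt d$.

*Step 1: draws from the prior are rarely close.* For $l\ge1$, choose a compact set $K_l$ inside the intervals where $\sigma_l'\ne0$, with $\gamma_l\,\mathbb P(u\in K_l)>\kappa'$. Choose a bounded set $K_0$ on which $P_z$ has a bounded density, with $\gamma_0P_z(K_0)>\kappa'$. Call layer $l$ *typical* if at least $r$ of its inputs (its entries, if $l=0$) lie in $K_l$. All layers are typical with probability tending to one.

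Generate a second signal $x'$, with layers $h'^{(l)}$, from the same weights and an independent latent vector. Let

$$\theta_l=\operatorname{dist}(h'^{(l)},\mathbb Rh^{(l)})/\sqrt d,\qquad\theta_{-1}=1 .$$

For $l\ge1$, condition on the earlier layers of both signals and on $W^{(l)}h^{(l-1)}$. The inputs of $h'^{(l)}$ are then independent Gaussians with standard deviation at least $c\,\theta_{l-1}$. Restricted to inputs in $K_l$, each output has density at most $C/\theta_{l-1}$ on a bounded interval. The same density bound holds for $l=0$.

If $\theta_l\le\varepsilon$, any $r$ such outputs lie within $\varepsilon\sqrt d$ of a fixed line, and so in a tube of volume at most $e^{Cd}\varepsilon^{r-1}$. A union bound over the choice of $r$ coordinates gives, conditionally on the earlier layers,

$$\mathbb P(\theta_l\le\varepsilon,\ h'^{(l)}\text{ typical})\le e^{Cd}\,\theta_{l-1}^{-r}\,\varepsilon^{r-1}.$$

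Integrating this tail bound yields, under the same conditioning,

$$\mathbb E[\theta_l^{-s};\,h'^{(l)}\text{ typical}]\le e^{Cd}\,\theta_{l-1}^{-sr/(r-1)},\qquad 0<s\le r-2 .$$

Iterate from $l=L$ and $s=\kappa d$. The exponent grows by at most one per layer, and $D\ge\theta_L$. Hence $\mathbb E[D^{-\kappa d};\text{ all layers of }x'\text{ typical}]\le e^{Cd}$.

Let $B$ be the event that all layers are typical and $|x|^2/d$ lies in a slowly shrinking window around $\rho_L$. Condition the prior on $B\cap\{\mathbb P(B|S)\ge1/2\}$, which has probability $1-o(1)$. The new prior is stable and thin, and two draws from it, independent given $S$, satisfy

$$\mathbb ED^{-\kappa d}\le e^{Cd}. \tag{10}$$

*Step 2: draws from the posterior are rarely close.* Fix $t\ge0$. Let $\mathcal G$ be generated by $S$, a side observation $w=\sqrt t\,x+\zeta$, and $(a_\mu,a_\mu\cdot x)_{\mu<n}$. We claim that a posterior draw $x'$ given $\mathcal G$ satisfies

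$$\mathbb ED^{-3}\le C. \tag{11}$$

First replace each $a_\mu\cdot x$ by its dyadic cell of length $\delta\le1$. Put

$$Z_s=\int D^{-s}\,\delta^{1-n}\,\mathbf 1\{x'\text{ gives the same cells as }x\}\,\phi_d(w-\sqrt t\,x')\,\mathbb P(dx'|S).$$

Each row gives the same cell with probability at most $\delta/D$. So (10) yields $\mathbb EZ_s\le e^{Cd}$ for $s=\kappa d-n+1\ge cd$.

Let $o$ consist of $w$ and a uniform point in the observed cells. Then $Z_0=p(o)$, where $p$ is the density of $o$ given $(A,S)$. By Cauchy–Schwarz, for small $c$,

$$\mathbb EZ_0^{-1/2}=\mathbb E\int\sqrt p\le\Big(\mathbb Ee^{c|o|^2}\int e^{-c|o|^2}do\Big)^{1/2}\le e^{Cd}.$$

The posterior mean of $D^{-s}$ is $Z_s/Z_0$. The inequalities of Jensen and Hölder therefore give

$$\mathbb ED^{-3}\le\big(\mathbb E(Z_s/Z_0)^{1/3}\big)^{9/s}\le(\mathbb EZ_s)^{3/s}\,(\mathbb EZ_0^{-1/2})^{6/s}\le C .$$

As $\delta\to0$, the posteriors converge weakly by martingale convergence. Fatou's lemma gives (11).

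*Step 3: quantisation loses little.* Let $\hat p$ be the characteristic function of $a_n\cdot x$ given $(\mathcal G,a_n)$. Writing squares with two posterior draws and averaging over $a_n$,

$$\mathbb E|\hat p(\omega)|^2+\mathbb E|\hat p'(\omega)|^2\le C\,\mathbb E\big[(1+\omega^2D^2)\,e^{-\omega^2D^2/2}\big].$$

By Plancherel's identity and (11), there is a density $p$ with $\mathbb E\int(1+u^2)\,p'(u)^2du\le C$. Hence $\mathbb E\int|p'|\le C$.

On a cell of length $\delta$, the ratio of $p$ to its average $\bar p$ is at most $1+\bar p^{-1}\int_{\rm cell}|p'|$. Summing over cells gives $\int p\log(p/\bar p)\le\delta\int|p'|$. Folding by $u\mapsto|u|$ can only decrease this divergence.

Let $y^\delta$ record the cells of $y$. We obtain

$$0\le H(y^\delta|A,S,w)+n\log\delta-H(y|A,S,w)\le Cn\delta. \tag{12}$$

Indeed, the middle expression is the mean divergence of the conditional law of $y$ from the uniform law on its cell. Expand it by the chain rule. By convexity, term $\mu$ only increases when all the other values $a_\nu\cdot x$ are revealed, and it is then at most $C\delta$.

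*Step 4: conclusion.* Apply Proposition 3 to the channel $u\mapsto y^\delta$. Its potential satisfies $J(v)+\log\delta\downarrow\mathcal H(v)$ as $\delta\downarrow0$ dyadically. Decreasing limits commute with infima, so (12) gives

$$\frac1dH(y|A,S,w)\to\Phi(\alpha,t)-\psi_L(t),$$

and shows that this limit is finite. Finiteness at a slightly larger $\alpha$ forces $U(v)\to+\infty$ as $v\to0$, because $\mathcal H(v)\to-\infty$. The minimisers therefore exist and stay away from zero.

At $t=0$, the middle expression in (12) is the mean of $\log[\delta^n\mathcal Z(y)/\mathbb P(y^\delta|A,S)]$. By (F2), $-d^{-1}\log\mathcal Z(y)\to\Phi$ for the conditioned prior. By (F1), this also holds in probability for the original prior.

Finally, the identity

$$I(x;w|A,y,S)=I(x;w|S)-H(y|A,S)+H(y|A,S,w)$$

gives (8), so Section 2.4 applies unchanged. Monotonicity in $\alpha$ extends the positivity of the MMSE to the countably many exceptional rates. ∎

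**Regularity cannot simply be dropped.** Take $L=0$ and $\varphi(u)=u$. Split the binary digits of $z_1\in[0,1]$ into blocks ending at positions $1!,2!,3!,\dots$. Independently make each block all zeros with probability $1/2$, and fair bits otherwise.

For fixed $d$, almost surely infinitely many blocks vanish in all coordinates at once. So for infinitely many $i$, the signal lies in one of $2^{d\cdot i!}$ fixed cubes of side $2^{-(i+1)!}$. Such points form a set of Hausdorff dimension zero. By the covering argument, one measurement determines $x$.

On the other hand, the first $j$ digits of $z_1$ carry at least $j/2$ bits. A Gaussian observation with $t=4^j$ reveals all but $O(1)$ of these bits, so $\psi_0(t)\ge\frac14\log t-C$. For $\alpha<1/2$ we then have $U(v)\to+\infty$ as $v\to0$, and the formula wrongly predicts a positive error.

## 4 Conclusion and perspectives

The replica formula for a deep generative prior follows from the fact that a Gaussian layer preserves stability. Stability also survives conditioning on events of probability $1/d$. This lets us identify the limit first and obtain concentration as a consequence, so the noisy formula needs no smoothness of the activations.

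The argument gives no rate of convergence. It also relies on independent rows, so the rotationally invariant matrices considered in [3, 7] would need a replacement for Step 3 of Proposition 3.
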